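# The exact limit of in-context learning of low-dimensional target functions by transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained transformer can learn single-index functions in-context from a number of examples that depends only on the dimension $r$ of the task distribution. We ask how small its risk can be at a given prompt length. The Bayes predictor minimizes the pretraining loss, but we prove that the limit for transformers is set by approximate message passing (AMP), which can be much worse.

We consider Gaussian single- and multi-index tasks with general label distributions. The models are softmax transformers with analytic activations, polynomial size and depth up to $c\log r/\log\log r$, whose logits, pre-activations and layer norms stay in a polylogarithmic range on typical prompts. With $\alpha r$ examples, no such model passes a barrier of the AMP state evolution, however it is trained and even if it samples a short chain of thought. A transformer of constant depth comes arbitrarily close to the AMP risk. This determines the optimal learning curve for, among others, every non-even polynomial link. For tasks of generative exponent $s$, any nontrivial prediction requires $r^{s/2-o(1)}$ examples. No complexity conjecture is used. The main tool is an invariance principle for polynomials that needs no control of their moments.

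## 1 Introduction

In in-context learning (ICL), a pretrained model predicts the label of a query from examples in its prompt, with its weights held fixed [GTLV22]. Oko, Song, Suzuki and Wu [OSSW24] studied targets $\sigma_*(\langle x,\beta\rangle)$ whose index $\beta\in\mathbb R^d$ varies across tasks within an $r$-dimensional subspace. They proved that pretraining removes the dependence of the prompt length on $d$. Their bound, $r^{\Theta(P)}$ for links of degree $P$, is a kernel rate, and they asked whether a transformer can do better by learning features in-context. Later work showed that it can [NSO+25].

These results analyze particular small models. They leave open what the architecture can achieve.

- Larger models can run better algorithms, so every such guarantee might be improved by scale. *What is the smallest risk a transformer can reach at a given prompt length?*
- A common explanation of ICL is that the model approximates the Bayes predictor [XRLM22]. For index models, however, no efficient algorithm is known to match that predictor in general [BKM+19, DPLB24]. *Can a transformer be Bayes-optimal on these tasks?*

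### 1.1 Our Contributions

We answer both questions for deep softmax transformers whose internal values stay in a moderate range. The tasks are Gaussian multi-index models: the label depends on $k$ orthonormal directions, drawn anew for each task from an $r$-dimensional subspace.

**Theorem (Informal).** *Consider transformers of polynomial size and depth at most $c\log r/\log\log r$, with analytic activations, whose logits, pre-activations and layer norms lie in a polylogarithmic range on typical prompts.*

1. *With $N=\alpha r$ examples, their risk is at least the risk at any barrier of the AMP state evolution.*
2. *Constant depth suffices to approach the AMP risk. For non-even polynomial links, the two bounds agree at all but countably many $\alpha$.*
3. *If the task has generative exponent $s\ge3$, then with $r^{s/2-\varepsilon}$ examples they do no better than a constant prediction.*

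Three points deserve comment.

- The lower bounds concern all weights in the class. They apply to any optimizer, any amount of pretraining, and a model that knows the subspace and the link.
- ICL by these models is not Bayesian in general. On some tasks, the Bayes predictor needs $O(r)$ examples while the transformer needs an arbitrarily large power of $r$. A gap already occurs in the function class of [OSSW24].
- Attention may be saturated, so a head can select a single token. The model may also sample reasoning tokens before answering.

### 1.2 Related Works

**Theory of in-context learning.** Feature learning at inference time was established for transformers in [NSO+25] and for Mamba in [OHS25]. Learning curves of specific attention models on single-index tasks appear in [GXZ26, LRL+26]. Constructions that run iterative algorithms in the forward pass are well known [BCW+23], and our upper bound is of that kind. General lower bounds for deep transformers rest on complexity conjectures [MS23], or use communication arguments for narrow models on compositional tasks [CPW24]. We know of no earlier sharp lower bound on the risk of wide, deep transformers that exceeds the Bayes risk.

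**Optimality of message passing.** AMP is conjectured to be optimal among efficient algorithms for noisy index models [BKM+19, TDD+25]. It is optimal among first-order methods with boundedly many iterations [CMW20]. In rank-one matrix estimation it is optimal among polynomials of constant degree [MW22], degree $o(n^{1/60})$ [Li26] and degree $o(n)$ [FJSW26]. The exponent $s/2$ is known for statistical queries and low-degree tests [DPLB24].

These polynomial bounds are stated through second moments. They do not apply directly to a transformer, whose polynomial approximation can be enormous on rare prompts. The closest work without moment conditions is [DKLP25], which rules out polynomial threshold tests for non-Gaussian component analysis below roughly $r^{m/4}$ samples when $m$ moments match. We share with it the use of sample-by-sample replacement and of Kane's anti-concentration argument [Kan11]. The potential that gives us sharp thresholds is, to our knowledge, new.

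**Borrowed tools.** We also use Gaussian conditioning [Bol14], the conditioned second moment method (see [PWBM18]), the interpolation of [KY17], and isolation by random sampling [VV86, BRS91].

## 2 Problem Setting

**Notations.** Limits are taken as $r\to\infty$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The order $\preceq$ is the positive semidefinite order. A *frame* is a matrix with orthonormal columns. We write $P_U$ for the projection onto a subspace or column span $U$, and $P_U^\perp=I-P_U$. "With high probability" means with probability $1-o(1)$. Constants $c,C$ do not depend on $r$.

### 2.1 Data Generating Process

**Assumption 1.** Fix $k\ge1$ and a Markov kernel $\mathsf P$ from $\mathbb R^k$ to $\mathbb R$. Let $Z\sim\mathcal N(0,I_k)$ and $Y\sim\mathsf P(\cdot|Z)$, with $\mathbb EY^2<\infty$. Let $\mathcal S\subset\mathbb R^d$ be a subspace of dimension $r$. A task draws a uniform frame $\beta\in\mathbb R^{d\times k}$ in $\mathcal S$, and then independent examples
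$$x_i\sim\mathcal N(0,I_d),\qquad z_i=\beta^\top x_i,\qquad y_i\sim\mathsf P(\cdot|z_i),\qquad i\le n:=N+1.$$

The prompt is $(x_1,y_1,\dots,x_N,y_N,x_n)$. The risk is $\mathcal R_N(\hat y)=\mathbb E\,\ell(\hat y-y_n)$, where $\ell(u)$ is $|u|$ or $u^2$. For a given link, the setting of [OSSW24] is $k=1$ and $Y=\sigma_*(Z)\pm\tau$. A link that varies across tasks can be handled in the lower bounds by conditioning on it.

### 2.2 Student Model: Deep Softmax Transformer

The input consists of a fixed start token, tokens $h_i=W^Ex_i+e_i(y_i)$ for $i\le N$, and $h_n=W^Ex_n+e_n$. The label and position embeddings $e_i$ are arbitrary. Each of $L\ge1$ sublayers has one of three forms:
$$\begin{aligned}
\text{attention:}\quad&h_i\leftarrow h_i+\sum_a\sum_{j\in\mathcal M_i}\operatorname{softmax}_j\big(h_i^\top W_a^{KQ}h_j+b_{aij}\big)\,W_a^{PV}h_j,\\
\text{MLP:}\quad&h_i\leftarrow h_i+W_3\big[\phi(W_1h_i+b_1)\odot(W_2h_i+b_2)\big],\\
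\text{normalization:}\quad&h_i\leftarrow W_1h_i+b+W_2h_i\big/\sqrt{\|W_3h_i\|^2+b'}.
\end{aligned}$$
Here $a$ indexes heads, and the masks $\mathcal M_i$ are arbitrary nonempty sets. The fixed activation $\phi$ is analytic, with at most exponential growth, on a strip around the real axis. GELU, SiLU, softplus and tanh qualify.

The model may first generate a fixed number of reasoning tokens. Each is sampled from the softmax of an affine function of the last token's state, and is appended to the sequence. The answer $\hat y$ is then an affine function of the last token's state.

**Definition.** Let $B\ge\log r$. A sequence of transformers is *$B$-moderate* if the following hold.

1. It generates at most $B$ tokens. The sequence length, widths, number of heads, vocabulary size and parameter magnitudes are at most $e^B$.
2. With high probability over the prompt, for every possible generated string, hidden entries are at most $e^B$ in magnitude, all logits and arguments of $\phi$ lie in $[-B,B]$, and all quantities under a square root lie in $[1/B,B]$.

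**Remark 1.** A restriction of this kind appears unavoidable. With ReLU (used in [OSSW24]), or with pre-activations of arbitrary polynomial size, a sublayer can implement threshold gates. A lower bound would then have to hold against constant-depth threshold circuits, which is beyond known techniques.

### 2.3 State Evolution

For $0\preceq Q\preceq I$, write $Z=\Omega+(Z-\Omega)$ with independent Gaussian summands of covariances $Q$ and $I-Q$. The label depends on them only through $Z$. One should think of $\Omega$ as the part of the index that has been learned. Define
$$\mathcal R^\star(Q)=\inf_h\mathbb E\,\ell(h(\Omega)-Y),$$
and, for $Q\prec I$,
$$g_Q=(I-Q)^{-1}\,\mathbb E[Z-\Omega\mid Y,\Omega],\qquad J(Q)=\mathbb E[g_Qg_Q^\top].$$
The state evolution of Bayes AMP with $N/r\to\alpha$ is
$$Q^{(0)}=0,\qquad Q^{(t+1)}=I-\big(I+\alpha J(Q^{(t)})\big)^{-1}.$$
It increases to a limit $Q(\alpha)$. A matrix $0\prec Q\prec I$ is a *barrier at $\alpha$* if one step from $Q$ moves strictly down, that is, if
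$$\alpha J(Q)\prec Q(I-Q)^{-1}.$$

## 3 Message Passing Is the Limit of In-Context Learning

### 3.1 Main Theorems

**Theorem 1 (Lower bound).** *Under Assumption 1, let $\hat y$ be the answer of a $B$-moderate transformer with $L\log B\le c\log r$.*

*(a) If $N\le(\alpha+o(1))r$ and $\bar Q$ is a barrier at $\alpha$, then $\liminf\mathcal R_N(\hat y)\ge\mathcal R^\star(\bar Q)$. Here $c>0$ is an absolute constant.*

*(b) Let $s\ge3$ and $0<\varepsilon\le1$. Suppose $\mathbb E[p(Z)|Y]=\mathbb E\,p(Z)$ for all polynomials $p$ of degree below $s$. If $N\le r^{s/2-\varepsilon}$, then $\liminf\mathcal R_N(\hat y)\ge\mathcal R^\star(0)$. Here $c=c(s,\varepsilon)>0$.*

The hypothesis in (b) says that the generative exponent [DPLB24] is at least $s$. Polylogarithmic $B$ gives the informal theorem. At constant depth one may take $B=r^{c/L}$, which allows width $\exp(r^{c/L})$ and $r^{c/L}$ reasoning tokens.

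**Theorem 2 (Exact learning curve).** *Let $N/r\to\alpha>0$. For every $\varepsilon>0$ there is an $O(\log r)$-moderate transformer with $O(1)$ sublayers, two heads and width $r+O(1)$ such that*
$$\limsup\mathcal R_N(\hat y)\le\mathcal R^\star(Q(\alpha))+\varepsilon.$$
*Suppose that $k=1$ or that $J$ is bounded. Then, for all but countably many $\alpha$ with $Q(\alpha)\succ0$, the infimum of the limiting risk over the models of Theorem 1(a) equals $\mathcal R^\star(Q(\alpha))$.*

For $k=1$, the condition $Q(\alpha)>0$ means $\mathbb E[Z|Y]\not\equiv0$. This holds for every non-even polynomial link with Gaussian or $\pm\tau$ noise (Appendix F.3).

**Corollary 3 (Separation from Bayes).** *Take the squared loss and the models of Theorem 1.*

*(i) Let $s\ge3$ and $Y=\prod_{j=1}^s\operatorname{sign}Z_j$. The Bayes risk tends to $0$ once $N/r\to\infty$. The transformer's risk is at least $1-o(1)$ for $N\le r^{s/2-\varepsilon}$.*

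*(ii) For every $\alpha>1$, there is a polynomial link in the class of [OSSW24] for which the Bayes predictor has zero excess risk with $r+1$ examples, while the transformer's excess risk stays bounded away from zero with $\alpha r$ examples.*

### 3.2 Proof Sketch of the Lower Bound

#### 3.2.1 From Transformers to Random Polynomials

A *random polynomial predictor* is a polynomial in $x_1,\dots,x_n$ whose coefficients depend arbitrarily on $y_1,\dots,y_N$ and on randomness independent of the task and its examples.

**Proposition 4.** *Let $\bar y$ be the answer of a $B$-moderate transformer with $L\le B$, averaged over its generated tokens. There is a random polynomial predictor $f$ of degree at most $B^{C_0L}$, with $C_0$ absolute, such that $\bar y-f\to0$ in probability.*

The difficulty is the softmax denominator, which ranges over many orders of magnitude. We locate its scale with a randomized polynomial. The result has no useful moment bounds, so we need a lower bound that uses none.

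**Theorem 5.** *The conclusions of Theorem 1 hold for any predictor $\hat y$ such that $\hat y-f\to0$ in probability for a random polynomial predictor $f$ of degree at most $r^\delta$. One may take $\delta=1/100$ in (a) and $\delta=\varepsilon/(15s)$ in (b).*

#### 3.2.2 Revealing What Message Passing Knows

We reveal a subspace of polylogarithmic dimension, built by an idealized run of AMP. Its overlap with $\beta$ stays below the barrier. Let $\theta$ be the normalized remainder of $\beta$. Given the revealed information, the remaining data have independent components along $\theta$. These components are nearly centered, and their covariances satisfy a stability condition (Appendix D).

#### 3.2.3 The Remainder Is Invisible to Polynomials

Collect all derivatives of $f$ in a vector $F$. Let $\tilde F$ be the same vector with each derivative along $\theta$ magnified by almost $r^{1/4}$, and set $\psi=\|F\|^2/\|\tilde F\|^2$. If $\psi$ is bounded below, $f$ barely depends on the component of the query along $\theta$.

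When the components along $\theta$ are Gaussian, stability makes $\theta$ statistically unrecoverable, so $\psi\approx1$. The magnification also makes $\psi$ vary slowly along $\theta$ at *every* point. We can therefore replace the Gaussian components by the true ones (Appendix C). The conclusion survives even when the true data determine $\theta$.

## 4 Conclusion and Future Direction

For moderate transformers, the in-context risk on Gaussian index models is governed by message passing and can lie far above the Bayes risk. Several questions remain.

- Theorem 2 constructs weights for a fixed link. We do not prove that gradient-based pretraining finds them.
- For even links, $Q(\alpha)=0$ and AMP needs a spectral initialization [MV21]. Theorem 1 still applies, but we do not construct a matching transformer above the spectral threshold.
- Sparse priors, inputs tokenized into digits, and long chains of thought are outside our analysis.

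---

## A Preliminaries

The components of the inputs orthogonal to $\mathcal S$ are independent of everything else and can be absorbed into the coefficients of $f$. We therefore take $d=r$, and write $X\in\mathbb R^{n\times r}$ for the matrix with rows $x_i^\top$. We represent labels as $y_i=\Upsilon(z_i,\upsilon_i)$ with independent uniform variables $\upsilon_i$.

### A.1 Calculus of State Evolution

For $H\succeq0$, put $Q_H=I-(I+H)^{-1}$ and $\Psi(H)=J(Q_H)$. Define
$$A_Q=\operatorname{Cov}\big((I-Q)^{-1/2}Z\mid Y,\Omega\big)-I.$$
By Jensen's inequality, $g_Q$ is sub-Gaussian and $A_Q$ is sub-exponential, uniformly over $Q\preceq\bar Q\prec I$.

**Lemma 6.** *(i) Let $Q\preceq Q'\prec I$, with $\Omega$, $\Omega'-\Omega$ and $Z-\Omega'$ independent. Then $\mathbb E[g_{Q'}|Y,\Omega]=g_Q$. Hence $J(Q')-J(Q)$ is the second moment matrix of $g_{Q'}-g_Q$.*

*(ii) For $H\succ0$, put $M=(I+H)^{-1/2}$, $A=A_{Q_H}$ and $\mathcal D_H[K]=M^{-1}\mathbb E[AMKMA]M^{-1}$. Both $\Psi$ and $\mathcal D$ are continuous on $H\succ0$, and for $H'\succeq H$,*
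$$\Psi(H')-\Psi(H)=\int_0^1\mathcal D_{H+t(H'-H)}[H'-H]\,dt.$$

**Proof.** Gaussian regression gives
$$\mathbb E[(I-Q')^{-1}(Z-\Omega')\mid Z,\Omega,Y]=(I-Q)^{-1}(Z-\Omega).$$
Also, $Z$ and $\Omega$ are independent given $(Y,\Omega')$. The tower property gives (i).

The law of $Z$ given $(Y,\Omega)=(y,\omega)$ is its law given $Y=y$, tilted by $\exp(z^\top(I+H)\omega-z^\top Hz/2)$. So $g_Q$ and $A_Q$ are smooth in $(H,\omega)$, and $\nabla_\omega g_Q=M^{-1}AM^{-1}$. Continuity follows from uniform integrability and the coupling $\Omega=QZ+(Q-Q^2)^{1/2}G$, with $G$ an independent Gaussian.

Along the segment from $H$ to $H'$, realize $\Omega$ as a continuous process with independent increments. Its covariance has derivative $M^2(H'-H)M^2$. By (i), $g_Q$ is a square-integrable martingale along this path. Itô's formula gives its quadratic variation, whose expectation is the stated integral. ∎

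**Lemma 7 (Schedule).** *Let $\bar Q$ be a barrier at $\alpha$, and put $T=\lceil\log^2r\rceil$ and $\iota=r^{-0.9}$. There are constants $\alpha'>\alpha$ and $\chi<1$ and, for large $r$, matrices $0\prec H_0\prec\dots\prec H_T$ with $Q_t:=Q_{H_t}\preceq\bar Q$, such that the following hold. With $\Delta_0=J(Q_0)$ and $\Delta_t=J(Q_t)-J(Q_{t-1})$,*
$$H_{t+1}-H_t=\alpha'\Delta_t+\iota I,\qquad\|\Delta_T\|=O(\iota).$$
*Moreover, the map $K\mapsto\alpha\,\mathbb E[A_{Q_T}KA_{Q_T}]$ has operator norm at most $\chi$ on $\mathbb R^{k\times k}$.*

**Proof.** Write $\bar Q=Q_{\bar H}$. Choose $\alpha'>\alpha$ and $u_0>0$ with $u_0I+\alpha'\Psi(\bar H)\preceq\bar H$. For $0<u<u_0$, the iteration $H\mapsto uI+\alpha'\Psi(H)$ started at $uI$ increases to a fixed point $H(u)\preceq\bar H$.

The function $H(u)$ is monotone, so we can fix a point $u$ at which it is differentiable. By Lemma 6, its derivative $K_0\succeq0$ satisfies $K_0=I+\alpha'\mathcal D_{H(u)}[K_0]$. Thus $K_0\succeq I$. By continuity, there is $\chi<1$ such that
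$$\alpha'\mathcal D_H[K_0]\preceq\chi K_0\tag{A.1}$$
for all $H$ in a ball around $H(u)$.

Set $H_0=uI$ and $H_{t+1}=(u+(t+1)\iota)I+\alpha'\Psi(H_t)$ for $t\le T$. Each $H_t$ lies between the $t$-th unperturbed iterate and $H(u+(T+1)\iota)$. So it lies in the ball once $t$ exceeds a constant. From then on, $H_t-H_{t-1}\preceq aK_0$ implies $H_{t+1}-H_t\preceq(\chi a+\iota)K_0$. Hence $\|\Delta_T\|=O(\iota)$.

Call the last map in the statement $\mathcal L$. By (A.1), $\|\mathcal L^j(I)\|=O(\chi^j)$. Cauchy–Schwarz gives $\|\mathcal L^j(K)\|_{\rm op}\le\|K\|_{\rm op}\|\mathcal L^j(I)\|_{\rm op}$ for every $K$. So $\mathcal L$ has spectral radius at most $\chi$, and it is self-adjoint. ∎

### A.2 Relative Anti-concentration

**Lemma 8** (after [Kan11]). *If $F$ is a vector-valued polynomial of degree at most $D$ and $x$ is standard Gaussian, then $\mathbb P(\|\nabla F(x)\|>K\|F(x)\|)\le CD^2/K$.*

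**Proof.** We may assume $K\ge2D$. Let $p$ be a scalar polynomial and $x'$ an independent copy of $x$. The function $q(t)=p(x\cos t+x'\sin t)$ equals $e^{-iDt}$ times a polynomial in $e^{it}$ of degree at most $2D$. If $q\not\equiv0$ and $w_j$ are the roots, then $|q'/q|\le D+\sum_j|e^{it}-w_j|^{-1}$. This exceeds $K$ on a set of angles of measure $O(D^2/K)$. Rotation invariance gives
$$\mathbb P(|\partial_{x'}p(x)|>K|p(x)|)\le CD^2/K.$$

Apply this to $p=\langle\xi,F\rangle$, with $\xi$ an independent Gaussian. Given $x$, Paley–Zygmund gives $|\langle\xi,\partial_{x'}F\rangle|\ge\|\nabla F\|/2$ with probability at least $c$. Also $|\langle\xi,F\rangle|\le C\|F\|$ with probability at least $1-c/2$. The claim follows. ∎

## B Proof of Proposition 4

We use Bernstein's approximation theorem in the following form. Suppose a function is analytic and bounded by $M$ within distance $a$ of an interval of length $l\ge a$. Then it has a uniform $\epsilon$-approximation on the interval of degree $O((l/a)\log(2+Ml/(a\epsilon)))$.

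**Lemma 9 (Softmax denominator).** *Let $b$ be a large integer and $m\le e^b$. There is a random polynomial $P$ of degree $b^{O(1)}$ such that, for every $u\in[-b,b]^m$ and $S=\sum_je^{u_j}$,*
$$\mathbb P\big(|P(u)-1/S|>e^{-b}\big)\le e^{-b}.$$

**Proof.** Put $\epsilon=e^{-b^{11}}$. Approximating a steep sigmoid gives a polynomial $p$ of degree $b^{O(1)}$ with $|p|\le2$ on $[-6b,6b]$, $|p|\le\epsilon$ on $[-6b,-1]$, and $|p-1|\le\epsilon$ on $[0,6b]$.

For an integer $t\in[-b,2b+3]$, a *trial at level $t$* is the polynomial
$$1-\sum_jp(u_j+\xi_j-t),$$
where the $\xi_j$ are fresh standard exponential variables capped at $4b$. A *group* is a product of $b^2$ trials. Let $K_t$ be the product of $(1-\text{group})$ over $b^2$ groups at level $t$, and put
$$w_t=K_t\prod_{t'>t}(1-K_{t'}).$$
All of these are bounded by $e^{O(b^6)}$. Below, $\approx$ means equality up to $\epsilon e^{O(b^6)}$.

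Let $t_0=\lceil\log S\rceil+2$. Consider a trial at level $t_0$. With probability at least $e^{-3}(1-e^{-1})$, one of the numbers $u_j+\xi_j$ is at least $t_0$ and all others are at most $t_0-1$. The trial is then $\approx0$. Hence $K_{t_0}\approx1$, except with probability $b^2e^{-cb^2}$.

Now let $t\ge t_0+2\log b$. With probability at least $1/2$, no $u_j+\xi_j$ in a given group exceeds $t-1$, and that group is $\approx1$. Hence $K_t\approx0$, except with probability $2^{-b^2}$.

Outside these failure events, $\sum_tw_t=1-\prod_t(1-K_t)\approx1$, and $w_t\approx0$ unless $t_0\le t<t_0+2\log b$. In this window, $Se^{-t}\in[e^{-3}b^{-2},1]$. So
$$P_t(S)=e^{-t}\sum_{0\le j<b^9}(1-Se^{-t})^j$$
is within $e^{-cb^7}$ of $1/S$. At every level, $P_t$ and $P_t'$ are bounded by $e^{O(b^{10})}$ on $[0,2e^{2b}]$. Let $\tilde S$ be a polynomial of degree $b^{O(1)}$ that is uniformly within $\epsilon$ of $S$. Then $P=\sum_tw_tP_t(\tilde S)$ has the required accuracy. ∎

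**Proof of Proposition 4.** Work on the event in the definition of moderation, and fix a generated string. Within sup-distance $e^{-CB}$ of its true input, each sublayer is $e^{CB}$-Lipschitz. On that neighborhood its logits and pre-activations lie in $[-2B,2B]$, and its radicands lie in $[1/(2B),2B]$.

Replace $\exp$, $\phi$ and $u^{-1/2}$ by polynomials of accuracy $e^{-B^3}$ on these ranges. Replace each reciprocal softmax denominator using Lemma 9, with $b=\lceil B^3\rceil$ and fresh randomness. Each sublayer becomes a polynomial map of degree $B^{O(1)}$.

There are $e^{O(B^2)}$ denominators over all strings, so with high probability all replacements succeed. By induction over the $L\le B$ sublayers, every next-token probability and every answer is then computed with error $e^{O(B^2)-B^3}$.

Finally, $\bar y$ is a sum over $e^{O(B^2)}$ strings. Each term is a product of at most $B$ probabilities and one answer of size $e^{O(B)}$. Substituting the polynomials gives error $o(1)$ and degree at most $B^{C_0L}$. ∎

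## C The Invariance Principle

### C.1 The Hidden-frame Model and the Potential

Fix a projection $P$ on $\mathbb R^r$ of rank $p=r-o(r)$. Let $\theta\in\mathbb R^{r\times k}$ be a uniform frame in its range, let $G\in\mathbb R^{n\times r}$ be standard Gaussian, and let $\zeta\in\mathbb R^{n\times k}$ have independent rows $\zeta_i$. These three are independent. Put
$$W=\zeta\theta^\top+G(P-\theta\theta^\top).\tag{C.1}$$
Let $\mu_i$ and $I+A_i$ be the mean and covariance of $\zeta_i$. Assume the tail condition

**(T)** $\mathbb E\exp(\|\zeta_i\|^2/\log^3r)\le2$ for every $i$,

together with one of the following.

**(Sa)** $n=O(r)$, $\sum_i\|\mu_i\|^2\le r^{1/4}$, and $\mathcal L(K)=p^{-1}\sum_iA_iKA_i$ has operator norm at most a constant $\chi<1$. In this case set $s=3$.

**(Sb)** $n\le2r^{s/2-\varepsilon}$, and each $\zeta_i$ has standard Gaussian moments of all orders below $s$. In this case $\mu_i=0$ and $A_i=0$, and we set $\chi=0$.

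In both cases, $\zeta_i$ and $\mathcal N(\mu_i,I+A_i)$ share all moments of order below $s$. With $\delta$ as in Theorem 5, set
$$D=\lfloor r^\delta\rfloor,\qquad\lambda=D^{-3},\qquad\eta=D^2r^{-1/4},\qquad\kappa=\eta/\lambda.$$
The choice of $\delta$ ensures
$$\sqrt n\,(\kappa D^2)^s\to0.\tag{C.2}$$

Let $\Lambda$ be the map $E\mapsto E+(\eta^{-1}-1)E\theta\theta^\top$ on $\mathbb R^{n\times r}$. It is self-adjoint and $\Lambda\succeq I$. For a nonzero polynomial $f$ of degree at most $D$, define
$$F=(\lambda^j\nabla^jf)_{0\le j\le D},\qquad\tilde F=(\lambda^j\Lambda^{\otimes j}\nabla^jf)_{0\le j\le D},\qquad\psi(X,\theta)=\frac{\|F(X)\|^2}{\|\tilde F(X)\|^2}\in(0,1].$$

Differentiation shifts the index $j$. This has two consequences, both valid at every $X$.

First, $\|\nabla F\|\le\|F\|/\lambda$ and $\|\nabla\tilde F\|\le\|\tilde F\|/\lambda$. Thus $\log\psi$ is $(4/\lambda)$-Lipschitz in $X$.

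Second, let $E_1,E_2,\dots$ be orthonormal matrices with $E_i=E_i\theta\theta^\top$, and let $\Pi$ be an orthogonal projection on $\mathbb R^n$. For $a\ge1$,
$$\sum_i\|\partial^a_{\Pi E_i}F\|^2\le\sum_i\|\partial^a_{\Pi E_i}\tilde F\|^2\le\kappa^{2a}\|\tilde F\|^2.\tag{C.3}$$
Indeed, $\Lambda(\Pi E_i)=\Pi E_i/\eta$. So block $j$ of $\partial^a_{\Pi E_i}\tilde F$ is $\kappa^a$ times block $j+a$ of $\tilde F$, contracted with $(\Pi E_i)^{\otimes a}$. Since $\Pi$ is a contraction, Bessel's inequality gives (C.3).

**Proposition 10.** *For large $r$, uniformly over $f$, fixed matrices $X_1$ and orthogonal projections $\Pi$,*
$$\mathbb P\big(\psi(X_1+\Pi W,\theta)<1/2\big)\le6e^{-D/4}.$$

### C.2 The Gaussian Case

**Lemma 11.** *If each $\zeta_i$ is replaced by a $\mathcal N(\mu_i,I+A_i)$ variable, then $\mathbb P(\psi<3/4)\le e^{-D}$.*

**Proof.** The event is open, so by a limiting argument we may assume $I+A_i\succ0$. Let $\mathcal E$ be the set of $\zeta$ with
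$$\Big\|\sum_i\zeta_i\mu_i^\top\Big\|\le\sqrt r,\qquad\Big\|\sum_i(\zeta_i\zeta_i^\top-I-A_i)\otimes A_i\Big\|\le r^{3/4}.$$
By (T), all $\mu_i$ and $A_i$ are of polylogarithmic size. Gaussian and Bernstein tail bounds give $\mathbb P(\mathcal E^c)\le\exp(-r^{1/3})$.

Let $\mathbb E_0$ denote expectation for $W=GP$. Let $L_\theta$ be the likelihood ratio of $W$ given $\theta$ with respect to this law, multiplied by $\mathbf 1\{W\theta\in\mathcal E\}$. Let $\bar\theta$ be an independent copy of $\theta$, and put $\rho=\theta^\top\bar\theta$ and $M=\rho^\top\rho$. Almost surely $0\prec M\prec I$.

*Step 1: we show that, for all $m\ge1$,*
$$\mathbb E_{\theta,\bar\theta}\big[\|\rho\|^{2m}\,\mathbb E_0L_\theta L_{\bar\theta}\big]\le(Cm/r)^m.\tag{C.4}$$
Drop the indicator in $L_{\bar\theta}$ and condition on $\zeta=W\theta$. The $i$-th factor of $L_{\bar\theta}$ then averages to the density ratio of $\mathcal N(\rho\mu_i,I+C_i)$ to $\mathcal N(0,I)$ at $\zeta_i$, where $C_i=\rho A_i\rho^\top$. By the inequality $w^\top S^{-1}w\ge2\zeta_i^\top w-\zeta_i^\top S\zeta_i$, twice its logarithm is at most
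$$-\log\det(I+C_i)+\zeta_i^\top C_i\zeta_i+2\zeta_i^\top\rho\mu_i.$$
On $\mathcal E$, the sum over $i$ is at most
$$p\,u(M)+p\langle\rho,\mathcal L\rho\rangle+r^{3/4}\|\rho\|^2+2\sqrt r\|\rho\|,$$
where $u(M)=p^{-1}\sum_i[\operatorname{tr}(A_iM)-\log\det(I+A_iM)]$.

Let $v(M)=-\operatorname{tr}M-\log\det(I-M)$. Its gradient is $K=(M^{-1}-I)^{-1}$. Since $A_i\succeq-I$,
$$\nabla u=p^{-1}\sum_iA_i(M^{-1}+A_i)^{-1}A_i\preceq\mathcal L(K).$$
The flow $\dot M=-K$ drives $M$ to $0$, and along it $-\dot u\le\langle\mathcal LK,K\rangle\le\chi\|K\|^2=-\chi\dot v$. Therefore $u\le\chi v$. Also $\langle\rho,\mathcal L\rho\rangle\le\chi\operatorname{tr}M$. Together these give
$$\mathbb E_0L_\theta L_{\bar\theta}\le\det(I-M)^{-\chi p/2}\exp\big(r^{3/4}\|\rho\|^2+\sqrt r\|\rho\|\big).$$
The matrix $\rho$ is a $k\times k$ block of a Haar orthogonal matrix, so its density is at most $Cp^{k^2/2}\det(I-M)^{(p-2k-1)/2}$. The product of the last two bounds is at most $Cr^{k^2/2}e^{-cr\|\rho\|^2}$. Integration gives (C.4).

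*Step 2.* Expanding $(\Lambda^2)^{\otimes j}$ and using $\binom jm\le D^m$ gives
$$\psi^{-1}-1\le\sum_{m=1}^D(D/\eta^2)^m\,O_m,\qquad O_m=\big\langle\varrho_m,(\theta\theta^\top)^{\otimes m}\big\rangle.$$
Here $\varrho_m$ is obtained from $\|F\|^{-2}\lambda^{2j}\nabla^jf\otimes\nabla^jf$ by tracing out all indices except the first $m$ column indices, and summing over $j\ge m$. It is a function of $W$ alone. It is positive semidefinite with trace at most one, so $\|\varrho_m\|\le1$.

Since $\langle\theta\theta^\top,\bar\theta\bar\theta^\top\rangle=\|\rho\|^2$, Cauchy–Schwarz and (C.4) give
$$\mathbb E[\mathbf 1_{\mathcal E}O_m^D]=\mathbb E_0\big\langle\varrho_m^{\otimes D},\mathbb E_\theta L_\theta(\theta\theta^\top)^{\otimes mD}\big\rangle\le(CD^2/r)^{mD/2}.$$
So the $L^D$ norm of $\mathbf 1_{\mathcal E}(\psi^{-1}-1)$ is at most $\sum_{m\ge1}(CD^2/(\eta^2\sqrt r))^m=O(D^{-2})$. Markov's inequality finishes the proof. ∎

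### C.3 Proof of Proposition 10

Fix $\theta$ and $G$, and regard $\Phi=e^{D(1-\psi)}\in[1,e^D]$ as a function of $\zeta$. Changing $\zeta_i$ by $wu$, with $u$ a unit vector, moves $X=X_1+\Pi W$ by $w\Pi E_{i,u}$, where $E_{i,u}=e_iu^\top\theta^\top$. Define
$$c_i=\sum_{a\ge1}\frac{\sup_u\|\partial^a_{\Pi E_{i,u}}\tilde F\|}{a!\,\kappa^a\|\tilde F\|}.$$
By (C.3) and the triangle inequality, $(\sum_ic_i^2)^{1/2}\le e-1<2$.

For complex $w$ with $|w|\le1/\kappa$, both $F$ and $\tilde F$ move by at most $\kappa|w|c_i\|\tilde F\|$. Extend their squared norms holomorphically, as sums of squares of coordinates. Each then moves by at most $4\kappa|w|c_i\|\tilde F\|^2$.

Put $R=1/(100\kappa D)$, so that $R\ge4D$ for large $r$. On the disc $|w|\le R$, the function $\psi$ is holomorphic and moves by at most $c_i/(10D)$. Hence $\Phi$ moves by at most $c_i\Phi(\zeta)$. By Cauchy's estimate, its Taylor coefficient of order $a\ge1$ is at most $c_i\Phi(\zeta)R^{-a}$.

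The remainder after order $s-1$, for a real change $h$ in row $i$, therefore satisfies
$$|\mathrm{Rem}_i(h)|\le\begin{cases}2c_i(2D/R)^s\,\Phi(\zeta)&\text{if }\|h\|\le2D,\\ Ce^D(1+\|h\|)^s&\text{always.}\end{cases}$$

For $t\in[0,1]$, let $\zeta^t$ have independent rows. Each row follows its true law with probability $t$ and its Gaussian law otherwise. Then
$$\frac d{dt}\mathbb E\Phi(\zeta^t)=\sum_i\mathbb E\big[\Phi(\zeta^{t,i\to a_i})-\Phi(\zeta^{t,i\to b_i})\big],$$
where row $i$ is replaced by a fresh draw $a_i$ from the true law or $b_i$ from the Gaussian law.

Expand both terms at the same point $\zeta^t$. The Taylor polynomials cancel in expectation, because the moments match. By (T), changes larger than $2D$ contribute at most $ne^{D-D^{3/2}}=o(1)$ in total. Since $\sum_ic_i\le2\sqrt n$, (C.2) gives
$$\Big|\frac d{dt}\mathbb E\Phi\Big|\le8\sqrt n\,(200\kappa D^2)^s\,\mathbb E\Phi+o(1)\le\mathbb E\Phi.$$
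Average over $\theta$ and $G$. Lemma 11 gives $\mathbb E\Phi\le2e^{D/4}$ at $t=0$, so $\mathbb E\Phi\le6e^{D/4}$ at $t=1$. Markov's inequality completes the proof. ∎

## D Conditioning on Message Passing

Assume the hypotheses of part (a). By adding unused examples, we may assume $N/r\to\alpha$. Take the schedule of Lemma 7.

**Proposition 12.** *On an enlarged probability space, there are a $\sigma$-field $\mathcal I$ containing $y_1,\dots,y_N$, an $\mathcal I$-measurable matrix $X_0$, and $\mathcal I$-measurable frames $U$ in $\mathbb R^r$ and $V$ in $\mathbb R^n$ with $O(T)$ columns, such that the following hold.*

1. *$\beta^\top P_U\beta=Q_T$. The pair $(x_n,\upsilon_n)$ is independent of $U$, $\beta$ and the first $N$ examples.*
2. *There is a matrix $W$ that, given $\mathcal I$, follows (C.1) with $P=P_U^\perp$ and $\theta=P_U^\perp\beta(I-Q_T)^{-1/2}$. Conditions (T) and (Sa) hold with high probability.*
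3. *With high probability, $X=X_0+V(V^\top XU)U^\top+P_V^\perp W$.*

**Proof.** Until Step 4, $X$ denotes only the first $N$ rows, and $z=X\beta$.

*Step 1: ideal configurations.* Call $\beta^\top P_{\mathcal U}\beta$ the *overlap* of a subspace $\mathcal U$. A subspace of overlap $Q$ can be *topped up* to any $Q'$ with $Q\prec Q'\prec I$. To do so, add the columns of
$$P_{\mathcal U}^\perp\beta(I-Q)^{-1/2}E^{1/2}+\xi(I-E)^{1/2},\qquad E=(I-Q)^{-1/2}(Q'-Q)(I-Q)^{-1/2},$$
where $\xi$ is a uniform $k$-frame orthogonal to $\mathcal U$ and $\beta$.

Call $(\beta,\mathcal U_0\subset\dots\subset\mathcal U_t,X^t,y)$ *ideal* if:

- $\mathcal U_j$ has overlap $Q_j$, and the joint law of $\beta$ and the subspaces is rotation invariant;
- $X^t$ is a standard Gaussian matrix independent of them;
- given all of these, the labels are drawn from $\mathsf P$ at the rows of $X^t\beta$.

Put $\Omega_j=X^tP_{\mathcal U_j}\beta$. Let $g_j\in\mathbb R^{N\times k}$ be $g_{Q_j}$ applied to the rows of $(y,\Omega_j)$, and let $g_{-1}=0$. In an ideal configuration, Lemma 6 shows that the rows of $\delta_j=g_j-g_{j-1}$ are i.i.d. with second moment $\Delta_j$.

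We construct ideal configurations and subspaces $\mathcal V_t\subset\mathbb R^N$ such that $X^t\beta=z$, and the columns of $X-X^t$ and of $g_0,\dots,g_{t-1}$ lie in $\mathcal V_t$. Unless a failure is declared, we also have $X^\top\mathcal V_t\subset\mathcal U_t$. Start with $X^0=X$ and $\mathcal V_0=0$, and obtain $\mathcal U_0$ by topping up the zero subspace.

*Step 2: one round.* As a function of $g_0,\dots,g_t$, choose a $k$-frame $v\perp\mathcal V_t$ such that $\mathcal V_{t+1}=\mathcal V_t+\operatorname{span}v$ contains the columns of $g_t$. Put $\theta_t=P_{\mathcal U_t}^\perp\beta(I-Q_t)^{-1/2}$ and decompose
$$P_{\mathcal U_t}^\perp(X^t)^\top v=\theta_t\Theta+\Xi,$$
where the columns of $\Xi$ are orthogonal to $\mathcal U_t$ and $\beta$.

The frame $v$ depends on $X^t$ only through its restriction to $\mathcal U_t+\operatorname{span}\beta$. So, given $\beta$ and the subspaces, $\Xi$ is a standard Gaussian block independent of the labels and the rest of $X^t$. Replace it by a fresh copy $\Xi'$:
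$$X^{t+1}=X^t+v(\Xi'-\Xi)^\top.$$
This preserves the joint law and the values of $z$, $\Omega_0,\dots,\Omega_t$ and $\Theta$.

Let $\tilde{\mathcal U}=\mathcal U_t+\operatorname{span}(\theta_t\Theta+\Xi)$. It contains the columns of $X^\top v=(X^t)^\top v$. If its overlap is $\prec Q_{t+1}$, top it up to get $\mathcal U_{t+1}$. Otherwise declare failure, and draw $\mathcal U_{t+1}$ uniformly from the extensions of $\mathcal U_t$ by $2k$ dimensions that have overlap $Q_{t+1}$.

These extensions form a single orbit of the orthogonal maps fixing $\mathcal U_t$ and $\beta$ pointwise. Indeed, each has an orthonormal basis of new directions with the same inner products against $\theta_t$. Given $\beta$, the earlier subspaces, $X^{t+1}$ and $y$, the law of $\Xi$ is invariant under this group. Hence $\mathcal U_{t+1}$ is uniform on the orbit, whatever the value of $(X^{t+1},y)$. The new configuration is therefore ideal.

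*Step 3: failure is unlikely.* Write the overlap of $\tilde{\mathcal U}$ as $Q_{\tilde H}$, and put $\Gamma=(z-\Omega_t)(I-Q_t)^{-1}$. The Woodbury identity gives
$$\tilde H-H_t=\Gamma^\top v\,(\Xi^\top\Xi)^{-1}v^\top\Gamma.$$
Given $y$ and $\Omega_0,\dots,\Omega_t$, the rows of $\Gamma$ are independent and $\Gamma$ has mean $g_t$. The largest conditional variance has expectation $O(\log r)$. Since $v\perp g_{t-1}$, we get $\Gamma^\top v=\delta_t^\top v+e$ with $\mathbb E\|e\|^2=O(\log r)$.

A row of $\delta_t(\Delta_t+\iota I)^{-1/2}$ has second moment at most $k$. By sub-Gaussianity, its fourth moment is $O(\iota^{-1}\log^2r)$. Chebyshev's inequality now shows that, with probability $1-r^{-c}$,
$$\delta_t^\top\delta_t/N\preceq\Delta_t+o(1)(\Delta_t+\iota I),\qquad\|e\|\le r^{0.01},\qquad\Xi^\top\Xi\succeq(1-o(1))rI.$$
On this event,
$$\tilde H-H_t\preceq(\alpha+o(1))\Delta_t+o(\iota)I\prec H_{t+1}-H_t.$$
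A union bound over the $T$ rounds shows that with high probability no failure occurs.

*Step 4: the conditional law.* Let $U$ and $V$ be frames spanning $\mathcal U_T$ and $\mathcal V_T$. Append the query as the last row of $X$ and of $X^T$, and call the latter matrix $X^\circ$. Append zero rows to $V$ and to each $g_t$. Let $\mathcal I$ be generated by the subspaces $\mathcal U_t$, the matrices $P_U\beta$ and $X^\circ P_U$, and $y_1,\dots,y_N$. Put
$$X_0=P_V^\perp X^\circ P_U,\qquad W=X^\circ P_U^\perp-g_{T-1}(I-Q_T)^{1/2}\theta^\top.$$
Item 1 holds by construction. We have $P_V^\perp X=P_V^\perp X^\circ$ and $P_V^\perp g_{T-1}=0$. Without failure, also $P_VX=P_VXP_U$. This proves item 3.

Given the subspaces and $P_U\beta$, the frame $\theta$ is uniform in $\mathcal U_T^\perp$, and the law of $(X^\circ P_U,X^\circ\theta,y)$ does not involve it. So, given $\mathcal I$, $W$ follows (C.1) with $\zeta=X^\circ\theta-g_{T-1}(I-Q_T)^{1/2}$.

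The means $\mu_i$ are the rows of $\delta_T(I-Q_T)^{1/2}$, so $\mathbb E\sum_i\|\mu_i\|^2=O(r^{0.1})$. The matrices $A_1,\dots,A_N$ are i.i.d. copies of $A_{Q_T}$, and $A_n=0$. Lemma 7 and the inequalities of Markov and Chebyshev give (Sa), with a slightly larger $\chi<1$.

Finally, the rows of $X^\circ\theta$ are unconditionally standard Gaussian. With high probability, each therefore satisfies $\mathbb E[e^{\|\cdot\|^2/4}|\mathcal I]\le nr$, and each row of $g_{T-1}$ has norm at most $\log r$. Jensen's inequality gives (T). ∎

## E Proofs of Theorems 5 and 1

**Proof of Theorem 5.** In case (a), use Proposition 12. In case (b), take $U$ and $V$ empty, $X_0=0$, $Q_T=\bar Q=0$, $\theta=\beta$, $W=X$ and $\mathcal I=\sigma(y_1,\dots,y_N)$. The same three items then hold, with (Sb) in place of (Sa).

Condition on the independent randomness in $f$, so that its coefficients are $\mathcal I$-measurable. Steps 1–3 establish (E.1) below. It is trivial when $f\equiv0$, so assume otherwise.

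*Step 1: $\psi(X,\theta)\ge1/4$ with high probability.* With high probability the entries of $V^\top XU$ lie in $[-r,r]$. The grid of such matrices with mesh $1/r$ has $\exp(O(T^2\log r))=e^{o(D)}$ points. For each grid point $C$, apply Proposition 10 given $\mathcal I$, with $X_1=X_0+VCU^\top$ and $\Pi=P_V^\perp$. Take a union bound.

The nearest grid point gives a matrix within $O(T/r)=o(\lambda)$ of $X$. The Lipschitz bound on $\log\psi$ proves the claim. In other words, $\|\tilde F(X)\|\le2\|F(X)\|$.

*Step 2: $\|F(X)\|\le2|f(X)|$ with high probability.* Given $\beta$, $X\beta$ and the labels, the matrix $XP_\beta^\perp$ is standard Gaussian on its subspace. By Lemma 8, with high probability the derivative of $F$ along that subspace has norm at most $D^{5/2}\|F\|$. By (C.3), its derivative along matrices with rows in $\operatorname{span}\theta$ has norm at most $\kappa\|\tilde F\|$.

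The matrix $\theta^\top\beta=(I-Q_T)^{1/2}$ has a bounded inverse. So $\mathbb R^r=\beta^\perp\oplus\operatorname{span}\theta$, with bounded projections. Consequently
$$\|F\|^2-f^2=\lambda^2\|\nabla F\|^2\le C\big(D^{-1}\|F\|^2+\eta^2\|\tilde F\|^2\big)=o(1)\|F\|^2.$$

*Step 3: removing the unlearned part of the query.* Put $\zeta_n=\theta^\top x_n$ and $X'=X-e_n\zeta_n^\top\theta^\top$. Taylor's formula and (C.3) give, with high probability,
$$|f(X')-f(X)|\le\big(e^{\kappa\|\zeta_n\|}-1\big)\|\tilde F(X)\|\le o(1)\,|f(X)|.\tag{E.1}$$

*Step 4: the risk.* We have $z_n=\beta^\top P_Ux_n+(I-Q_T)^{1/2}\zeta_n$. By item 1, $(\zeta_n,\upsilon_n)$ is independent of $(f(X'),\beta^\top P_Ux_n)$. Split the second summand into independent Gaussians of covariances $\bar Q-Q_T$ and $I-\bar Q$. This gives $z_n=\Omega+\xi$, where $\Omega\sim\mathcal N(0,\bar Q)$ and $(\xi,\upsilon_n)$ is independent of $(f(X'),\Omega)$.

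Take a subsequence along which the risk tends to its lower limit, which we may assume finite. Then $\hat y$ is tight, so (E.1) gives $\hat y-f(X')\to0$ in probability. Pass to a weak limit of $(\hat y,\Omega,\xi,\upsilon_n,y_n)$. The law of the last four coordinates does not depend on $r$, and independence passes to the limit. The limiting prediction is therefore independent of the label given $\Omega$, so its risk is at least $\mathcal R^\star(\bar Q)$. Since $\ell$ is continuous and nonnegative, the portmanteau theorem finishes the proof. ∎

**Proof of Theorem 1.** By convexity, $\mathcal R_N(\hat y)\ge\mathcal R_N(\bar y)$. Take $c=\delta/C_0$. Then $L\le B$, and Proposition 4 gives a polynomial of degree at most $r^\delta$. Apply Theorem 5 to $\bar y$. ∎

## F Construction and Examples

### F.1 Message Passing with Small Networks

Here $X$ holds the first $N$ inputs. Let $\varphi_t:\mathbb R^{1+k}\to\mathbb R^k$ be one-hidden-layer tanh networks, applied row by row, and put $M_t=I-Q^{(t)}$. Starting from $\hat\beta_0=0$ and $R_{-1}=0$, define
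$$R_t=\varphi_t\big(\tanh y,\;X\hat\beta_t-R_{t-1}M_t\big),\qquad\hat\beta_{t+1}=\big(r^{-1}X^\top R_t-\hat\beta_tO_t\big)M_{t+1}.\tag{F.1}$$

The matrices $O_t$ come from the following recursion, started at $C_0=S_0=0$. Let $(Z,\omega)$ be centered Gaussian with $\mathbb EZ\omega^\top=C_t$ and $\mathbb E\omega\omega^\top=S_t$, and evaluate $\varphi_t$ at $(\tanh Y,\omega)$. Put
$$(O_t)_{ab}=\alpha\,\mathbb E\,\partial_{\omega_a}\varphi_{t,b},\qquad m_t=\alpha\,\mathbb E[Z\varphi_t^\top]-C_tO_t,$$
$$C_{t+1}=m_tM_{t+1},\qquad S_{t+1}=M_{t+1}\big(m_t^\top m_t+\alpha\,\mathbb E[\varphi_t\varphi_t^\top]\big)M_{t+1}.$$

We use the state evolution theorem for AMP with matrix iterates [JM13, TV23]: if $\tanh\Upsilon$ is Lipschitz, then for each fixed $t$,
$$\beta^\top\hat\beta_t\to C_t,\qquad\hat\beta_t^\top\hat\beta_t\to S_t\qquad\text{in probability.}\tag{F.2}$$
This extends to every $\mathsf P$. Indeed, $\tanh\Upsilon$ is an $L^2$ limit of Lipschitz functions, and the recursion is continuous under this limit. On the event $\|X\|_{\rm op}=O(\sqrt r)$, the iterate $\hat\beta_t$ is $O(1)$-Lipschitz in $r^{-1/2}\tanh y$ and in the coefficients.

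If $C_t=S_t=Q^{(t)}$, Gaussian integration by parts in $\omega-Q^{(t)}Z$ gives $m_t=\alpha\,\mathbb E[g_{Q^{(t)}}\varphi_t^\top]$. So, as $\varphi_t\to g_{Q^{(t)}}$ in $L^2$, both $C_{t+1}$ and $S_{t+1}$ tend to $Q^{(t+1)}$. Tanh networks are dense in $L^2$, and for a fixed network the step is continuous in $(C_t,S_t)$. By induction, the networks can be chosen so that $C_t$ and $S_t$ are arbitrarily close to $Q^{(t)}$.

Choose a tanh network $h$ whose risk at $Q(\alpha)$ is within $\varepsilon/2$ of $\mathcal R^\star(Q(\alpha))$. Then choose $t$ large and the networks $\varphi_j$ accurate. The query is independent of $(\beta,\hat\beta_t)$. By (F.2) and dominated convergence, $h(\hat\beta_t^\top x_n)$ has limiting risk at most $\mathcal R^\star(Q(\alpha))+\varepsilon$.

### F.2 Proof of Theorem 2

Each token stores the coordinates of $x_i$ in $\mathcal S$, the value $\tanh y_i$, a flag for $1\le i\le N$, and $O(1)$ registers. The start token has $x=0$. The registers hold the rows $R_{t,i}$ and
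$$s_{t,i}=r^{-1}\sum_{j=1}^N\langle x_i,x_j\rangle R_{t,j}.$$
By (F.1), $\hat\beta_t^\top x_i$ and the argument of $\varphi_t$ are fixed linear combinations of stored values. So one MLP sublayer, gated by the flag, computes $R_{t,i}$ and writes zero on the start and query tokens.

To compute $s_{t,i}$, use two heads with values $R_{t,j}$. Both give the start token the logit $30\log r$. They give example $j$ the logits $r^{-10}\langle x_i,x_j\rangle$ and $0$, respectively. Then $r^{39}$ times the difference of their outputs is $s_{t,i}+O(r^{-8})$. Each later step amplifies errors by $O(1)$ in Frobenius norm, so they remain negligible. A final MLP sublayer applies $h$.

It remains to bound the pre-activations. Delete example $i$ and rerun (F.1). The networks are bounded and Lipschitz. By induction, on the event $\|X\|_{\rm op}=O(\sqrt r)$, the other rows of $R_t$ change by $O(1)$ in Frobenius norm, while $r^{-1}X^\top R_t$ and $\hat\beta_t$ change by $O(r^{-1/2})$. The rerun matrices are independent of $x_i$ and have norm $O(1)$. Hence, with high probability, all registers are $O(\sqrt{\log r})$. The model is $O(\log r)$-moderate.

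For the last claim, the function $\alpha\mapsto\mathcal R^\star(Q(\alpha))$ is monotone, so it has countably many discontinuities. Let $Q(\alpha)\succ0$ and $\alpha'>\alpha$. If $Q(\alpha')\prec I$, then $Q(\alpha')$ is a fixed point at $\alpha'$, hence a barrier at $\alpha$. Theorem 1 then gives the lower bound $\mathcal R^\star(Q(\alpha'))$. This case always occurs when $J$ is bounded. If $k=1$ and $Q(\alpha')=1$, the same lower bound is trivial. Let $\alpha'\downarrow\alpha$. ∎

### F.3 Non-even Links

Let $\sigma_*$ be a non-even polynomial. We may assume its leading coefficient is positive. For large $u$, the set $\{\sigma_*>u\}$ is a half-line or the complement of an interval. The expectation $\mathbb E[Z\mathbf 1\{\sigma_*(Z)>u\}]$ vanishes only if this set is symmetric. That cannot hold for all large $u$, so $\mathbb E[Ze^{it\sigma_*(Z)}]\not\equiv0$. The characteristic function of the noise is nonzero on a dense set. Hence $\mathbb E[Ze^{itY}]\not\equiv0$, and $\mathbb E[Z|Y]\not\equiv0$.

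### F.4 Proof of Corollary 3

(i) A monomial of degree below $s$ omits some coordinate, so it is independent of $Y$. Theorem 1(b) applies, with $\mathcal R^\star(0)=1$. Parities of $s$ halfspaces have VC dimension $O(r)$. Any consistent hypothesis therefore has vanishing risk when $N/r\to\infty$.

(ii) Let $\sigma_*(z)$ be the Chebyshev polynomial $T_{2m}(z/R)$ minus its Gaussian mean. It is even and centered, so its Hermite expansion starts at degree at least two, as [OSSW24] requires.

We show that $Q=1/2$ is a barrier for suitable $R$ and $m$. By Jensen's inequality, $J(1/2)$ can only increase if $Y$ is replaced by $Y'=(\sigma_*(Z),Z\mathbf 1\{|Z|>R\})$. On $|Z|\le R$, write $Z=R\cos\vartheta$ with $\vartheta\in[0,\pi]$. Given $(Y',\Omega)$, the angle has one possible value in each of the $2m$ consecutive intervals of length $\pi/(2m)$. The weights are proportional to its continuous density given $\Omega$. Convergence of Riemann sums gives
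$$\limsup_{m\to\infty}J(1/2)\le4\,\mathbb E\Big[\mathbb E\big[Z-\Omega\mid\Omega,\,Z\mathbf 1\{|Z|>R\}\big]^2\Big].$$
The right side tends to zero as $R\to\infty$. So we can arrange $\alpha J(1/2)<1$. By Theorem 1(a), the limiting excess risk is then at least $\mathbb E\operatorname{Var}(\sigma_*(Z)|\Omega)>0$.

On the other hand, the first $r$ examples leave finitely many candidates for $\beta$. For a unit candidate $\beta'\ne\pm\beta$, the polynomial $\sigma_*(\langle x,\beta'\rangle)-\sigma_*(\langle x,\beta\rangle)$ is nonconstant. At the next input it almost surely avoids $\{0,\pm2\tau\}$, which eliminates $\beta'$. Thus $r+1$ examples determine the target function. ∎
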